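\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\par\textit{#1}.}{\hfill$\square$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}_0}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{A Short Proof of the Corrected Parameter Law for Masking Sinkhorn Imputation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The imputation system \textsf{SCIS} chooses its training sample size from a Gaussian law for the parameter trained on $n$ rows, given the parameter trained on $n_0$ of them.
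As printed, this law is false: its covariance need not be a multiple of the inverse Hessian $\bH^{-1}$.
In this paper, we give a short, self-contained proof of the corrected law, with covariance $(1/n_0-1/n)\bH^{-1}\bJ\bH^{-1}$, where $\bJ$ is the asymptotic covariance of the gradient.
The proof consists of one contraction estimate, one telescoping sum, and one Taylor expansion.
It covers every dimension, every regularization level, and every regime in which $n_0$ and $n-n_0$ diverge.
The printed formula follows under the information equality invoked in its original derivation, and fails without it.
\end{abstract}

\section{Introduction}

Training a generative imputation model on millions of incomplete rows is expensive, and a small part of the data is often enough.
To exploit this, one has to predict how far the parameter would move if more rows were used.

Wu, Wang, Miao, Wang, and Yin~\cite{scis} make such a prediction for models trained with their \emph{masking Sinkhorn} (MS) divergence.
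Let $\theta_0$ and $\theta_n$ be trained on nested samples of sizes $n_0$ and $n$.
Their Theorem~1 asserts that, as both sizes grow,
\begin{equation}\label{eq:printed}
\begin{gathered}
\theta_n\mid\theta_0\to\N(\theta_0,\eta\bH^{-1}),\quad
\eta\asymp\zeta(\lambda)\Big(\frac1{n_0}-\frac1n\Big),\\
\zeta(\lambda)=e^{6/\lambda}\big(1+\lambda^{-\lfloor d/2\rfloor}\big)^2 .
\end{gathered}
\end{equation}
Here $\bH$ is the Hessian of the loss, $\lambda$ is the regularization level, and $d$ is the number of features.
The derivation expands both parameters around their common limit and imports a sample complexity theorem~\cite{genevay}.
It then splits the sample into two blocks, computes a cross-covariance, and reverses the conditioning with a flat prior.

There are two obstacles to proving \eqref{eq:printed}.
First, the MS gradient is not an average of independent terms, because the transport plan depends on all rows.
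The ordinary central limit theorem therefore does not apply to it directly.
Second, the derivation uses the information matrix equality, which holds for likelihoods but not for the MS loss.
The second obstacle cannot be removed.
\emph{Statement \eqref{eq:printed} is false in general, so what we prove is a corrected statement.}

Our approach is to condition on the initial sample at the start.
Then $\theta_0$ is a constant, and we expand around it.
The contributions are as follows.
\begin{itemize}
\item We prove the conditional Gaussian law for the MS loss, with the correct covariance. The sample complexity theorem, the block decomposition, the cross-covariance, and the reversal of conditioning all drop out. No result on optimal transport or empirical processes is assumed.
\item We deduce \eqref{eq:printed} under the information equality, and refute it for a correctly specified model with two parameters.
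\item As supplements, we prove the unconditional law for independent rows and an explicit variance bound in $\lambda$.
\end{itemize}

Section~\ref{sec:background} contains the background, and Section~\ref{sec:overview} states the theorem.
Sections~\ref{sec:smooth} and~\ref{sec:law} contain its entire proof.
Section~\ref{sec:evaluation} compares it with \eqref{eq:printed}, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{Existing Results}

The relevant work falls into three groups.
The first concerns nested samples.
The argument of~\cite{scis} adapts that of BlinkML~\cite{blinkml} for likelihood models, and we know of no other proof for the MS loss.
Linearizing an estimating equation to obtain a sandwich covariance is classical~\cite{newey}.

The second group concerns the regularity of entropic transport.
Carlier, Chizat, and Laborde~\cite{ccl} apply the implicit function theorem to the Sinkhorn equations and obtain stability in negative Sobolev norms.
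Differentiability results and limit theorems appear in~\cite{goldfeld,gsln}.
Our Lemma~\ref{lem:smooth} is a variant of these results and follows the implicit function strategy.
The contraction of Sinkhorn's iteration is also known~\cite{franklin}; for the oscillation form used here, see~\cite{lavenant,navas}.

The third group concerns Bayesian completion of a sample.
Gaussian limits for finite populations go back to Scott~\cite{scott} and Lo~\cite{lo}, and the martingale viewpoint is developed in~\cite{fong,frazier}.
Lemma~\ref{lem:urn} is a result of this kind.
We claim no novelty for the ideas behind the two lemmas, and we prove both in the form needed.
Our contribution is the corrected theorem and its short reduction to them.

\subsection{Problem Definition}

A \emph{row} $z$ in a measurable space $\mathcal Z$ consists of a data vector $\mathbf x$, a mask $\mathbf m\in\{0,1\}^d$, and any noise fed to the generator.
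The generator has a parameter $\theta\in\R^p$ and returns $\bar{\mathbf x}_\theta(z)$.
Put
\[
y(z)=\mathbf m\odot\mathbf x,\qquad
u_\theta(z)=\mathbf m\odot\bar{\mathbf x}_\theta(z).
\]
The data are normalized to a cube $K=[0,\ell]^d$, on which the cost $c(x,x')=|x-x'|^2$ is at most $b=d\ell^2$.
We write $Qw=\int w\,dQ$.
The law of a row is $P$, and $P_k$ is the empirical law of the rows $Z_1,\dots,Z_k$.
Further,
\[
\X=(Z_1,\dots,Z_{n_0}),\quad
\Delta=P_n-P_{n_0},\quad s^2=\frac1{n_0}-\frac1n .
\]

\begin{definition}\label{def:loss}
{\bf (MS loss)}.
Fix $\lambda>0$. For a law $Q$ on $\mathcal Z$, let
\[
W_Q(u,y)=\min_\gamma\int c(u(z),y(z'))\,d\gamma+\lambda\KL(\gamma\,|\,Q\otimes Q),
\]
where $\gamma$ has both marginals equal to $Q$. The loss is
\[
L(\theta,Q)=W_Q(u_\theta,y)-\tfrac12W_Q(u_\theta,u_\theta)-\tfrac12W_Q(y,y),
\]
and its gradient is $g(\theta,Q)=\nabla_\theta L(\theta,Q)$.
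\end{definition}

For $Q=P_k$, the value $W_Q$ is the regularized matrix problem of~\cite{scis} plus $2\lambda\log k$.
(By strict convexity, the optimal matrix treats repeated rows equally.)
Hence $L(\theta,P_k)$ is half the MS divergence.
We omit a further factor $1/k$ used in~\cite{scis}, which does not move the stationary points but would send the Hessian to zero.

The following conditions make precise the regularity on which the derivation in~\cite{scis} relies.
\begin{itemize}
\item[(A1)] On a ball around a point $\theta_\infty$, the map $u_\theta$ takes values in $K$, and $\theta\mapsto u_\theta$ is $C^2$ in the supremum norm over rows.
\item[(A2)] The parameters $\theta_0$ and $\theta_n$ are measurable functions of the first $n_0$ and $n$ rows. They solve $g(\theta_0,P_{n_0})=g(\theta_n,P_n)=0$ and tend to $\theta_\infty$ in probability.
\item[(A3)] The matrix $\bH=\nabla^2_\theta L(\theta_\infty,P)$ is invertible.
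\end{itemize}
The influence of a row on the gradient, and its covariance, are
\[
\psi(z)=\frac{d}{dt}\Big|_{0^+}g\big(\theta_\infty,(1-t)P+t\delta_z\big),\qquad \bJ=\Cov_P\psi .
\]
Section~\ref{sec:smooth} shows that all these derivatives exist.

A conditional law centered at $\theta_0$ needs a prior (Section~\ref{sec:ablation}).
In~\cite{scis}, a constant prior for $\theta_n$ is inserted into the limiting Gaussian density.
We place the prior on the row distribution, so that the conditional law is defined for finite samples.
Section~\ref{sec:iid} shows that the two conventions give the same limit.

\begin{definition}\label{def:urn}
{\bf (Flat-prior completion)}.
Fix a measure $\rho$ on $\mathcal Z$ of finite mass $a\ge0$.
The initial sample consists of the first $n_0$ terms of an i.i.d.\ sequence with law $P$.
For $k\ge n_0$, the law of $Z_{k+1}$ given the earlier rows is
\[
Q_k=(\rho+kP_k)/(a+k).
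\]
\end{definition}

If $\mathcal Z$ is finite and $\rho$ is the counting measure, this is the posterior prediction of fresh rows under the uniform prior on their distribution.
Other choices give all Dirichlet process priors~\cite{blackwell} and, for $a=0$, the Bayesian bootstrap~\cite{rubin}.

\section{Proof Overview}\label{sec:overview}

All limits are taken as $n_0\to\infty$ and $n-n_0\to\infty$, with no restriction on $n/n_0$.
We write $Y\mid\X\Rightarrow\Lambda$ if $\E[\varphi(Y)\mid\X]\to\Lambda\varphi$ in probability for every bounded Lipschitz $\varphi$.
This relation is unaffected by adding $o_p(1)$ to $Y$.

\begin{theorem}\label{thm:main}
Under flat-prior completion and (A1)--(A3),
\begin{equation}\label{eq:main}
\frac{\theta_n-\theta_0}{\sqrt{1/n_0-1/n}}\;\Big|\;\X\ \Rightarrow\ \N(0,\Sigma),\quad
\Sigma=\bH^{-1}\bJ\bH^{-1}.
\end{equation}
The same holds conditionally on $\theta_0$ alone.
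\end{theorem}

We first show that the gradient is a smooth function of one sample mean in a Hilbert space.
Next, we show that adding rows moves any bounded sample mean by an amount of order $s$, which is asymptotically Gaussian.
Finally, we subtract the two equations in (A2).

Besides calculus in Banach spaces and the law of large numbers, we use two textbook facts.
\begin{itemize}
\item[(F1)] For an integer $r>d/2+3$, the Sobolev space $\V=W^{r,2}(\operatorname{int}K)$ is a separable Hilbert space with bounded pointwise multiplication, and it embeds continuously in $C^3(K)$ \cite[Ch.~4]{adams}.
\item[(F2)] Consider a triangular array of real martingale differences, bounded by constants that tend to zero. If the sums of their conditional variances tend in probability to a constant $\sigma^2\ge0$, then the sums of the differences tend in law to $\N(0,\sigma^2)$ \cite[Sec.~VIII.1]{pollard}.
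\end{itemize}

\section{Differentiability of the Imputation Loss}\label{sec:smooth}

\subsection{Smoothness of the Transport Cost}

By (F1), probability laws on $K$ belong to the dual space $\V^*$.

\begin{lemma}\label{lem:smooth}
For $K$-valued $u$ and $y$, the value $W_Q(u,y)$ depends only on their laws $\mu$ and $\nu$ under $Q$.
Near any such pair, it is the restriction of a smooth function on an open subset of $\V^*\times\V^*$.
\end{lemma}

\begin{proof}
With $\chi_x=e^{-c(x,\cdot)/\lambda}$, define the Sinkhorn maps
\[
T_\mu f(x)=-\log\mu(\chi_xe^f),\quad R(f)=T_\nu T_\mu f-(T_\nu T_\mu f)(0).
\]
The derivative of $-T_\mu$ at $f$ sends $v$ to the average $\mu(\chi_xe^fv)/\mu(\chi_xe^f)$.
Since $e^{-b/\lambda}\le\chi_x\le1$, the averaging law dominates $e^{-b/\lambda}e^f\mu/\mu(e^f)$ for every $x$.
This common part contributes nothing to the oscillation $\osc=\max-\min$ over $x$.
The same holds for $T_\nu$, so
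\begin{equation}\label{eq:contract}
\osc(R'(f)v)\le q\osc(v),\qquad q=(1-e^{-b/\lambda})^2<1 .
\end{equation}
Thus $R$ is a contraction of $\{f\in C(K):f(0)=0\}$ in the norm $\osc$.
Its fixed point $f$ is smooth, because $\chi_x$ is smooth in $x$.
Put $\tilde f=T_\mu f$ and
\begin{equation}\label{eq:plan}
d\pi=e^{f(u(z))+\tilde f(y(z'))-c(u(z),y(z'))/\lambda}\,dQ(z)\,dQ(z').
\end{equation}
The second marginal of $\pi$ is $Q$.
The first is $Q$ times the constant $e^{f-T_\nu\tilde f}$, which must therefore be $1$.
The objective in Definition~\ref{def:loss} equals $\lambda(\mu f+\nu\tilde f)+\lambda\KL(\gamma\,|\,\pi)$.
Hence $\pi$ is optimal, and
\begin{equation}\label{eq:value}
W_Q(u,y)=\lambda\big(\mu f+\nu(T_\mu f)\big).
\end{equation}

Now let $(f,\mu,\nu)$ vary in $\V\times\V^*\times\V^*$ near this solution.
The map $(\mu,v)\mapsto[x\mapsto\mu(\chi_xv)]$ is bounded and bilinear into $\V$, since $x\mapsto\chi_x$ is smooth into $\V$.
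By (F1), the exponential is a convergent power series in $\V$, and so is the logarithm near a smooth positive function.
Hence $T$ and $R$ are jointly smooth.
At the solution, $M=R'(f)$ annihilates constants and maps $C(K)$ boundedly into $\V$.
By \eqref{eq:contract},
\[
\|M^{j+1}v\|_\V\le C\osc(M^jv)\le C'q^j\|v\|_\V ,
\]
so $\sum_{j\ge0}M^j$ inverts $I-M$.
By the implicit function theorem, the solution of $f=R(f)$ depends smoothly on $(\mu,\nu)$.
Then \eqref{eq:value} is the required extension.
\end{proof}

\subsection{The Gradient as a Function of a Sample Mean}

Define the features
\[
\phi_\theta(z)=(\delta_{u_\theta(z)},\delta_{y(z)}),\qquad
h_\theta=(\phi_\theta,\partial_1\phi_\theta,\dots,\partial_p\phi_\theta).
\]
The embedding in (F1) makes $x\mapsto\delta_x$ a $C^2$ map from $K$ to $\V^*$.
By (A1), $h_\theta$ is therefore a bounded map into the Hilbert space $(\V^*)^{2p+2}$, and it is $C^1$ in $\theta$ in the supremum norm.
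Let $h$ and $\dot h$ be its value and derivative at $\theta_\infty$.

The mean $Q\phi_\theta$ is the pair of laws of $u_\theta$ and $y$.
Lemma~\ref{lem:smooth}, applied to the three terms of $L$, gives $L(\theta,Q)=F(Q\phi_\theta)$ with $F$ smooth near $P\phi_{\theta_\infty}$.
For $(\theta,Qh_\theta)$ near $(\theta_\infty,Ph)$, the chain rule yields
\begin{equation}\label{eq:gradient}
g(\theta,Q)=\Gamma(Qh_\theta),\quad
\Gamma(v_0,\dots,v_p)=\big(F'(v_0)v_j\big)_{j=1}^p .
\end{equation}
With $D=\Gamma'(Ph)$, one more differentiation gives
\begin{equation}\label{eq:Hpsi}
\bH=D\,P\dot h,\qquad \psi=D(h-Ph).
\end{equation}

\section{Parameter Distribution Estimation}\label{sec:law}

The factor $1/n_0-1/n$ comes from the telescoping sum
\begin{equation}\label{eq:telescope}
\sum_{k=n_0}^{n-1}\frac1{k(k+1)}=s^2 .
\end{equation}

\begin{lemma}\label{lem:urn}
Let $w$ be a bounded measurable map from $\mathcal Z$ to a separable Hilbert space.
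Under flat-prior completion, for every value of $\X$ and all $n_0\le k\le n$,
\begin{equation}\label{eq:moment}
\E\big[\|(P_k-P_{n_0})w\|\;\big|\;\X\big]\le(1+2a)\,s\,\|w\|_\infty .
\end{equation}
If $w$ is $\R^p$-valued, then $s^{-1}\Delta w\mid\X\Rightarrow\N(0,\Cov_Pw)$.
\end{lemma}

\begin{proof}
Assume $\|w\|_\infty\le1$. Adding one row gives
\[
(P_{k+1}-P_k)w=\underbrace{\frac{w(Z_{k+1})-Q_kw}{k+1}}_{\xi_k}+\frac{(Q_k-P_k)w}{k+1}.
\]
Since $\|(Q_k-P_k)w\|\le2a/k$, the last terms have total norm at most $2as^2$, by \eqref{eq:telescope}.
The $\xi_k$ are martingale differences, hence orthogonal, with second moments at most $(k+1)^{-2}$.
These sum to at most $s^2$, which proves \eqref{eq:moment}.

Almost surely, $\Cov_{P_{n_0}}w\to\Cov_Pw$.
Condition on such a sequence of initial samples.
By the Cram\'er--Wold device, we may take $w$ real.
Applying \eqref{eq:moment} to $w$ and $w^2$ shows that $\Var_{Q_k}w\to\Var_Pw$ in $L^1$, uniformly in $k$.
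Since $\sum_k(k+1)^{-2}\sim s^2$, the conditional variances of the $\xi_k/s$ sum to $\Var_Pw+o_p(1)$.
Moreover,
\[
|\xi_k/s|^2\le\frac4{n_0^2s^2}=\frac4{n_0}+\frac4{n-n_0}\to0 .
\]
Now apply (F2).
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the law of large numbers and \eqref{eq:moment}, both $P_{n_0}w$ and $P_nw$ tend to $Pw$ in probability for $w=h$ and $w=\dot h$.
By (A2) and \eqref{eq:gradient}, the points $P_nh_{\theta_n}$ and $P_{n_0}h_{\theta_0}$ thus tend to $Ph$, and both are zeros of $\Gamma$ with probability tending to one.
Their difference is $\Delta h_{\theta_0}+P_n(h_{\theta_n}-h_{\theta_0})$.
Integrating the derivatives of $\Gamma$ and $h_\theta$ along segments gives
\[
0=\big(D+o_p(1)\big)\big[\Delta h_{\theta_0}+(P\dot h+o_p(1))(\theta_n-\theta_0)\big],
\]
with errors in operator norm. By \eqref{eq:Hpsi} and (A3),
\begin{equation}\label{eq:expand}
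\theta_n-\theta_0=-\big(\bH^{-1}D+o_p(1)\big)\Delta h_{\theta_0}.
\end{equation}
Given $\X$, the parameter $\theta_0$ is a constant.
So \eqref{eq:moment} applies to $w=h_{\theta_0}-h$, whose supremum norm is $o_p(1)$, as well as to $w=h$.
It gives
\begin{equation}\label{eq:freeze}
\Delta(h_{\theta_0}-h)=o_p(s),\qquad \Delta h=O_p(s).
\end{equation}
Hence $\theta_n-\theta_0=-\bH^{-1}\Delta\psi+o_p(s)$, and Lemma~\ref{lem:urn} yields \eqref{eq:main}.
The statement given $\theta_0$ follows by the tower property and bounded convergence.
\end{proof}

\section{Evaluation of the Original Statement}\label{sec:evaluation}

The proof of Theorem~\ref{thm:main} is complete.
This section relates it to each part of \eqref{eq:printed}.

\subsection{Recovery of the Printed Formula}

\begin{corollary}\label{cor:printed}
In the setting of Theorem~\ref{thm:main}:
\begin{itemize}
\item[(i)] The covariance $s^2\Sigma$ equals $\eta\bH^{-1}$ if and only if $\bJ=\kappa\bH$ and $\eta=\kappa(1/n_0-1/n)$ for a scalar $\kappa$.
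\item[(ii)] If $\bH$ and $\bJ$ are positive definite, then $\kappa_-\bH^{-1}\preceq\Sigma\preceq\kappa_+\bH^{-1}$, where $\kappa_\pm>0$ are the extreme eigenvalues of $\bH^{-1}\bJ$.
\end{itemize}
\end{corollary}

\begin{proof}
Multiply each relation by $\bH$ on both sides.
\end{proof}

The derivation in~\cite{scis} takes the asymptotic covariance of the gradient to be the information matrix times a factor of order $\zeta(\lambda)$, and then replaces the information matrix by the Hessian.
In our notation, this is the premise $\bJ=\kappa\bH$ with $\kappa\asymp\zeta(\lambda)$.
Under that premise, (i) is exactly \eqref{eq:printed}.
Without it, (ii) preserves \eqref{eq:printed} as a two-sided matrix comparison, with constants depending on the model and on $\lambda$.
The empirical Hessian at $\theta_0$, which~\cite{scis} uses, may replace $\bH$, since it equals $\Gamma'(P_{n_0}h_{\theta_0})P_{n_0}\dot h_{\theta_0}=\bH+o_p(1)$.

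\subsection{Independent Rows}\label{sec:iid}

\begin{proposition}\label{prop:iid}
If all $n$ rows are i.i.d.\ with law $P$ and (A1)--(A3) hold, then $(\theta_n-\theta_0)/s$ tends in law to $\N(0,\Sigma)$.
\end{proposition}

\begin{proof}
We have $\Delta w=\sum_i\omega_i(w(Z_i)-Pw)$, with $\omega_i=-s^2$ for $i\le n_0$ and $\omega_i=1/n$ otherwise. These weights satisfy
\[
\sum\omega_i=0,\quad\sum\omega_i^2=s^2,\quad\sum|\omega_i|=2n_0s^2\le2s\sqrt{n_0},
\]
and $\max|\omega_i|/s\to0$.
So $\Delta w=O_p(s)$ for bounded $w$, and $\Delta\psi/s$ tends in law to $\N(0,\bJ)$ by (F2).
Equation \eqref{eq:expand} follows as before, and only the first part of \eqref{eq:freeze} needs a new argument.

By continuity, $\Gamma(Ph)=0$.
The expansion \eqref{eq:expand}, taken between $(\theta_\infty,P)$ and $(\theta_0,P_{n_0})$, thus gives $\theta_0-\theta_\infty=O_p(n_0^{-1/2})$.
Hence, uniformly over rows,
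\[
h_{\theta_0}-h=\dot h\,(\theta_0-\theta_\infty)+o_p(n_0^{-1/2}).
\]
Apply $\Delta$. The first term is $o_p(s)$ because $\Delta\dot h=O_p(s)$, and the second is $o_p(s)$ by the bound on $\sum|\omega_i|$.
\end{proof}

Likewise, $\theta_n-\theta_\infty=-\bH^{-1}P_n\psi+o_p(n^{-1/2})$.
Since $\sum\omega_i=0$, the joint Gaussian limit of $\sqrt n(\theta_n-\theta_\infty)$ and $(\theta_n-\theta_0)/s$ has independent components.
In that limit, $\theta_0$ given $\theta_n$ is $\N(\theta_n,s^2\Sigma)$.
The constant prior of~\cite{scis} turns this into $\N(\theta_0,s^2\Sigma)$, in agreement with Theorem~\ref{thm:main}.

\subsection{Effect of $\lambda$}

The factor $\zeta(\lambda)$ comes from an upper bound~\cite{genevay}, and an upper bound on $\bJ$ does hold.
Let $u$ and $\dot u$ be the value and derivative of $u_\theta$ at $\theta_\infty$, and put $\bG=P(\dot u^\top\dot u)$.
This is the population form of the matrix used in~\cite{scis} to approximate $\bH$.
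The additive first-order structure used below appears in~\cite{harchaoui,gsln}, and related dimension-free bounds appear in~\cite{rigollet}.

\begin{proposition}\label{prop:lambda}
Under (A1), $\bJ\preceq32\,b\,e^{2b/\lambda}\,\bG$ for all $\lambda>0$.
\end{proposition}

\begin{proof}
Fix $v\in\R^p$. Put $\sigma=v^\top\psi$ and $P^t=(1+t\sigma)P$ for small $|t|$.
By \eqref{eq:gradient} and \eqref{eq:Hpsi}, the derivative of $v^\top g(\theta_\infty,P^t)$ at $t=0$ is $\|\sigma\|^2:=P\sigma^2=v^\top\bJ v$.
Only the cost in Definition~\ref{def:loss} depends on $\theta$, and the minimum is differentiable.
Hence
\[
v^\top g(\theta_\infty,P^t)=\pi^1_tB^1-\pi^2_tB^2,
\]
where $\pi_t^1,\pi_t^2$ are the plans \eqref{eq:plan} for $(u,y)$ and $(u,u)$, and
\begin{align*}
B^1&=2(u(z)-y(z'))^\top\dot u(z)v,\\
B^2&=(u(z)-u(z'))^\top(\dot u(z)-\dot u(z'))v .
\end{align*}
Each $B^i$ has norm at most $2(b\,v^\top\bG v)^{1/2}$ in $L^2(\pi^i_0)$.

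Consider either plan, and drop the superscript.
By \eqref{eq:plan}, its derivative at $t=0$ is $A\pi_0$, with $A=\alpha(z)+\beta(z')$ bounded.
As $\pi_0A=0$, we may take $P\alpha=P\beta=0$.
Differentiating $\pi_tA=P^t(\alpha+\beta)$ gives
\[
\pi_0A^2=P\big(\sigma(\alpha+\beta)\big)\le\sqrt2\,\|\sigma\|\,\|A\|_{L^2(P\otimes P)} .
\]
The equations $f=T_\nu\tilde f$ and $\tilde f=T_\mu f$ give $e^f\ge1/\nu(e^{\tilde f})$ and $e^{\tilde f}\ge1/\mu(e^f)$.
Since $\pi_0$ has mass one, $\mu(e^f)\nu(e^{\tilde f})\le e^{b/\lambda}$.
Therefore $\pi_0\ge e^{-2b/\lambda}P\otimes P$, and so $\|A\|_{L^2(\pi_0)}\le\sqrt2\,e^{b/\lambda}\|\sigma\|$.
The Cauchy--Schwarz inequality for the two terms $\pi_0(AB)$ now yields
\[
\|\sigma\|^2\le4\sqrt2\,e^{b/\lambda}\,\|\sigma\|\,(b\,v^\top\bG v)^{1/2},
\]
which proves the claim.
\end{proof}

The exponent in $\zeta(\lambda)$ is computed in~\cite{scis} by setting the diameter of the domain to one, that is, $b=1$. (The unit cube has $b=d$.)
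For $b=1$, Proposition~\ref{prop:lambda} gives $\Sigma\preceq32e^{2/\lambda}\bH^{-1}\bG\bH^{-1}$.
Thus, whenever the Hessian approximation is valid in the sense that $\bG\preceq C\bH$, we obtain $\Sigma\preceq32C\zeta(\lambda)\bH^{-1}$.
This is the upper half of \eqref{eq:printed}, with an explicit constant.

\subsection{Necessity of the Corrections}\label{sec:ablation}

\begin{example}
Let $K=[0,1]^3$ and $\theta_\infty=(\frac12,\frac12)$.
Let $\epsilon$ and $\epsilon'$ be independent and uniform on $\{\pm\frac14\}\times\{\pm\frac18\}$, and take
\[
\mathbf x=(\theta_\infty+\epsilon',\tfrac12),\qquad
\bar{\mathbf x}_\theta=(\theta+\epsilon,\tfrac12).
\]
The first two features are always observed, and the third is masked by an independent fair coin.
At $\theta_\infty$, the generator reproduces the data distribution exactly.

The self-transport terms do not depend on $\theta$.
The part of the cross cost that depends on $\theta$ is
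\[
|\theta|^2+2\theta^\top\big(\epsilon(z)-\theta_\infty-\epsilon'(z')\big),
\]
and its integral is the same for all couplings.
With $\tau=\theta_\infty+\epsilon'-\epsilon$, it follows that $L(\theta,Q)=|\theta-Q\tau|^2$ up to a term free of $\theta$.
So $\theta_0=P_{n_0}\tau$ and $\theta_n=P_n\tau$.
Conditions (A1)--(A3) hold under both sampling schemes, and for every $\lambda$,
\[
\bH=2I,\qquad\Sigma=\Cov_P\tau=\operatorname{diag}\big(\tfrac18,\tfrac1{32}\big).
\]
\end{example}

This example accounts for each difference from \eqref{eq:printed}.

\textbf{The covariance.}
The two limiting variances differ by a factor of four, whereas $\eta\bH^{-1}$ makes them equal.
So \eqref{eq:printed} fails for every choice of $\eta$, under either convention for the prior.

\textbf{The factor $\zeta(\lambda)$.}
Neither $\bH$ nor $\Sigma$ depends on $\lambda$, while $\zeta(\lambda)\to\infty$ as $\lambda\to0$.
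So no lower bound of order $\zeta(\lambda)$ holds uniformly in $\lambda$.

\textbf{The prior.}
For i.i.d.\ rows from the fixed law $P$, the conditional mean of $\theta_n$ given $\theta_0$ is $\theta_\infty+\frac{n_0}n(\theta_0-\theta_\infty)$, and its conditional covariance is $\frac{n_0}ns^2\Sigma$.
So \eqref{eq:main} cannot hold in general without a prior.

\textbf{The condition $n-n_0\to\infty$.}
For $n=n_0+1$, we have $(\theta_n-\theta_0)/s=\sqrt{n_0/n}\,(\tau(Z_n)-\theta_0)$.
Its limit is the law of $\epsilon'-\epsilon$, which is not Gaussian.

\section{Conclusion}\label{sec:conclusion}

We have proved the conditional Gaussian law for MS-trained parameters by conditioning on the initial sample and expanding once.
The center $\theta_0$ and the scale $1/n_0-1/n$ stated in~\cite{scis} are correct.
The matrix $\zeta(\lambda)\bH^{-1}$ has to be replaced by $\bH^{-1}\bJ\bH^{-1}$.

Like the original argument, ours concerns a fixed transport cost, a twice differentiable generator, and an invertible Hessian.
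Learned costs, nonsmooth activations, and singular Hessians are not covered.

\begin{thebibliography}{99}

\bibitem{scis}
Y.~Wu, J.~Wang, X.~Miao, W.~Wang, and J.~Yin, ``Differentiable and scalable generative adversarial models for data imputation,'' arXiv:2201.03202, 2022.

\bibitem{genevay}
A.~Genevay, L.~Chizat, F.~Bach, M.~Cuturi, and G.~Peyr\'e, ``Sample complexity of Sinkhorn divergences,'' in \emph{AISTATS}, 2019, pp. 1574--1583.

\bibitem{blinkml}
Y.~Park, J.~Qing, X.~Shen, and B.~Mozafari, ``BlinkML: Efficient maximum likelihood estimation with probabilistic guarantees,'' in \emph{SIGMOD}, 2019, pp. 1135--1152.

\bibitem{newey}
W.~K. Newey and D.~McFadden, ``Large sample estimation and hypothesis testing,'' \emph{Handbook of Econometrics}, vol.~4, pp. 2111--2245, 1994.

\bibitem{ccl}
G.~Carlier, L.~Chizat, and M.~Laborde, ``Displacement smoothness of entropic optimal transport,'' arXiv:2210.00225, 2022.

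\bibitem{goldfeld}
Z.~Goldfeld, K.~Kato, G.~Rioux, and R.~Sadhu, ``Limit theorems for entropic optimal transport maps and the Sinkhorn divergence,'' arXiv:2207.08683, 2022.

\bibitem{gsln}
A.~Gonz\'alez-Sanz, J.-M. Loubes, and J.~Niles-Weed, ``Weak limits of entropy regularized optimal transport; potentials, plans and divergences,'' arXiv:2207.07427, 2022.

\bibitem{franklin}
J.~Franklin and J.~Lorenz, ``On the scaling of multidimensional matrices,'' \emph{Linear Algebra Appl.}, vol. 114/115, pp. 717--735, 1989.

\bibitem{lavenant}
H.~Lavenant, J.~Luckhardt, G.~Mordant, B.~Schmitzer, and L.~Tamanini, ``The Riemannian geometry of Sinkhorn divergences,'' arXiv:2405.04987, 2024.

\bibitem{navas}
P.~Navas, ``The information geometry of the Sinkhorn divergence on a Hilbert manifold,'' arXiv:2610.39850, 2026.

\bibitem{scott}
A.~Scott, ``Large-sample posterior distributions for finite populations,'' \emph{Ann. Math. Statist.}, vol.~42, no.~3, pp. 1113--1117, 1971.

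\bibitem{lo}
A.~Y. Lo, ``Bayesian statistical inference for sampling a finite population,'' \emph{Ann. Statist.}, vol.~14, no.~3, pp. 1226--1233, 1986.

\bibitem{fong}
E.~Fong, C.~Holmes, and S.~G. Walker, ``Martingale posterior distributions,'' \emph{J. R. Stat. Soc. Ser. B}, vol.~85, no.~5, pp. 1357--1391, 2023.

\bibitem{frazier}
D.~T. Frazier and H.~Wang, ``Concentration and calibration in predictive Bayesian inference,'' arXiv:2605.00455, 2026.

\bibitem{blackwell}
D.~Blackwell and J.~B. MacQueen, ``Ferguson distributions via P\'olya urn schemes,'' \emph{Ann. Statist.}, vol.~1, no.~2, pp. 353--355, 1973.

\bibitem{rubin}
D.~B. Rubin, ``The Bayesian bootstrap,'' \emph{Ann. Statist.}, vol.~9, no.~1, pp. 130--134, 1981.

\bibitem{adams}
R.~A. Adams and J.~J.~F. Fournier, \emph{Sobolev Spaces}, 2nd~ed. Academic Press, 2003.

\bibitem{pollard}
D.~Pollard, \emph{Convergence of Stochastic Processes}. Springer, 1984.

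\bibitem{harchaoui}
Z.~Harchaoui, L.~Liu, and S.~Pal, ``Asymptotics of discrete Schr\"odinger bridges via chaos decomposition,'' arXiv:2011.08963, 2020.

\bibitem{rigollet}
P.~Rigollet and A.~J. Stromme, ``On the sample complexity of entropic optimal transport,'' arXiv:2206.13472, 2022.

\end{thebibliography}

\end{document}
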